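\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Devil's Staircases in Zero-sum Random Games on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players alternately move a token down a tree whose vertices carry i.i.d.\ payoffs visible to both. We study how the limit value of this zero-sum game depends on the payoff law. For Bernoulli$(p)$ payoffs on the Galton--Watson tree with offspring law $d+\mathrm{Poisson}(m)$, where $d\ge2$ and $m\ge0$ avoids a countable set, the limit value is a devil's staircase in $p$: it equals each rational number in $[0,1]$ on an interval of positive length, and each irrational one at a single point. For the $d$-ary tree ($m=0$), which can be exceptional, we prove two further results. For every $d\ge2$, the limit value is rational and locally constant on a dense open subset, in total variation, of the laws on $\QQ\cap[0,1]$. For all large $d$, the limit value of the Bernoulli game has infinitely many flat pieces.
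\end{abstract}

\section{Introduction}

In the \emph{percolation games} of Garnier and Ziliotto~\cite{GZ}, two players with opposite interests steer a token through a random environment that both can see. Attia, Lichev, Mitsche, Saona and Ziliotto~\cite{ALMSZ} carried this model from lattices to directed graphs. On the $d$-ary tree with i.i.d.\ payoffs of law $\mu$ on $[0,1]$, they proved that the value of the $n$-stage game converges almost surely (a.s.) to a constant $v(\mu)$, with doubly exponential concentration. This constant comes from a subadditivity argument, which says little about how it depends on $\mu$.

There are signs that the dependence is unusual. The tree game is also the \emph{incremental model} of game-tree search~\cite{Nau}. Devroye and Kamoun~\cite{DK} showed that, for Bernoulli$(p)$ payoffs, its limit value is continuous in $p$ and has flat pieces at the heights $0$, $1$ and, for large $d$, $1/2$. For $p=1/2$, Angel, Ray and Spinka~\cite{ARS} recently proved that the centred total payoff is tight, and that along even horizons it converges in law for $d\ge3$ and a.s.\ for $d\ge15$. They also found that the distributional recursion has a continuum of fixed points when $d=2$. For related games on Galton--Watson trees, see~\cite{FPS,MS}. We know of no earlier proof of a flat piece at any other height.

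In this paper, we show that these three flat pieces belong to an infinite family. Give every vertex $d$ children plus an independent Poisson number of additional ones. For all but countably many values of the Poisson mean, the limit value of the Bernoulli game has a flat piece at \emph{every} rational height and at no other. Thus, for a dense open set of parameters, slightly improving the payoff law of the maximizer gains him nothing. On the $d$-ary tree itself, we show that the same insensitivity holds for a dense open set of rational-valued payoff laws, and that the Bernoulli game has infinitely many flat pieces when $d$ is large.

This phenomenon is called \emph{mode locking} in the theory of circle maps~\cite{Arn,Her} and \emph{propagation failure} for bistable lattice equations~\cite{Kee}. Staircases of front speeds are known for coupled map lattices with piecewise affine local maps~\cite{CAV,CF97}. For smooth nonlinearities, locking can fail because of a continuum of stationary fronts~\cite{HPS}, and the binary tree shows that this happens in our game too. The main task is to rule out such a coincidence at every rational speed.

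\section{Preliminaries}

Fix an integer $d\ge2$ and a real $m\ge0$, and set $D\defas d+m$. Consider the Galton--Watson tree with offspring law $d+\mathrm{Poisson}(m)$. For $m=0$, it is the $d$-ary tree. Its vertices carry i.i.d.\ \emph{payoffs} $(G_z)$ with law $\mu$ on $[0,1]$. Both players know the tree and the payoffs. A token starts at the root, and the players alternately move it to a child of its position, with Player~1 moving first. If the token visits $z_1,z_2,\dots$, then Player~1 maximizes and Player~2 minimizes $\frac1n\sum_{i=1}^nG_{z_i}$. The value of this finite game is denoted by $V_n$.

We call $\mu$ \emph{two-sided} if it has atoms at both $0$ and $1$. The sequence $(V_n)$ converges a.s.\ to a constant $v(\mu)$ when $m=0$ \cite[Theorem~2]{ALMSZ}, when $\mu$ is a point mass, and when $\mu$ is two-sided (Proposition~\ref{prop:waves} below). We only consider these cases. By coupling, $v$ is non-decreasing for the stochastic order. We write $v_{d,m}(p)$ for the limit value with Bernoulli$(p)$ payoffs. A non-decreasing function has a \emph{step at height $r$} if it equals $r$ on an interval of positive length. The symbol $\|\cdot\|$ denotes the supremum norm for functions and the total variation distance for laws.

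\subsection{Travelling waves}

Define
\[
g(y)\defas y^de^{m(y-1)},\qquad \bar g(y)\defas1-g(1-y),\qquad \omega(y)\defas y(1-y).
\]
For a Borel function $H\colon\RR\to[0,1]$, let $\mu*H(x)\defas\int H(x-a)\,\mu(da)$ and
\[
TH=T_\mu H\defas g\bigl(\mu*\bar g(\mu*H)\bigr).
\]
Since $g$ is the offspring generating function, the distribution function of $2nV_{2n}$ is $F_n\defas T^n\one_{[0,\infty)}$. The map $T$ preserves pointwise order, commutes with translations, and maps non-decreasing functions to non-decreasing functions. As $0\le g'\le D$ on $[0,1]$,
\begin{equation}\label{eq:lip}
\|T_\mu H-T_\nu H'\|\le D^2\bigl(\|H-H'\|+2\|\mu-\nu\|\bigr).
\end{equation}
As $g'(0)=0$, there is $\eta_0\in(0,1/4)$, depending only on $d$ and an upper bound on $m$, such that
\begin{equation}\label{eq:contr}
TH(x)-TH'(x)\le\tfrac12\sup\,(H-H')^+
\end{equation}
whenever $H$ and $H'$ are both at most $2\eta_0$, or both at least $1-2\eta_0$, on $[x-2,x]$.

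\begin{definition}
A \emph{profile} is a non-decreasing function $F\colon\RR\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is a \emph{wave of speed $\rho$} if $TF(x+\rho)=F(x)$ for all $x$. It is \emph{$\gamma$-steep} if
\[
F(x+2)-F(x)\ge\gamma\,\omega(y)\qquad\text{for all }x\in\RR\text{ and }y\in[F(x),F(x+2)].
\]
\end{definition}

Iterating the last inequality shows that a $\gamma$-steep profile with median $M\defas\inf\{x:F(x)\ge1/2\}$ satisfies
\begin{equation}\label{eq:tails}
F(M-x)+1-F(M+x)\le Ce^{-cx}\qquad(x>0),
\end{equation}
where $c,C>0$ depend only on $\gamma$. The next proposition is our basic tool. Similar facts are known for other bistable convolution recursions~\cite{CF04}, but we give a full proof.

\begin{proposition}\label{prop:waves}
Let $\mu$ be two-sided.
\begin{enumerate}[(i)]
\item The sequence $(V_n)$ converges a.s.\ to a constant $v(\mu)$, which is unchanged if Player~2 moves first. The function $v$ is continuous in total variation on two-sided laws.
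\item There is a wave of speed $\rho$ if and only if $\rho=2v(\mu)$.
\item Every wave with speed in $(0,2)$ is $\gamma$-steep, where $\gamma>0$ depends only on $d$ and an upper bound on $m$.
\end{enumerate}
\end{proposition}

Replacing each $G_z$ by $1-G_z$ exchanges the players, so (i) gives $v_{d,m}(1-p)=1-v_{d,m}(p)$.

\subsection{Main results}

Our first result describes the staircase.

\begin{theorem}\label{thm:1}
Fix an integer $d\ge2$.
\begin{enumerate}[(i)]
\item For every $m\ge0$, the function $v_{d,m}\colon[0,1]\to[0,1]$ is continuous, non-decreasing and onto, and it takes each irrational value in $[0,1]$ exactly once.
\item For every rational $r\in[0,1]$, the function $v_{d,m}$ has a step at height $r$ for all but finitely many $m\ge0$.
\end{enumerate}
In particular, for all but countably many $m\ge0$, the heights of the steps of $v_{d,m}$ are exactly the rationals in $[0,1]$, and $v_{d,m}$ is locally constant on a dense open subset of $[0,1]$.
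\end{theorem}

Exceptions do occur: $v_{2,0}$ has no step at height $1/2$ (Remark~\ref{rem:binary}). The other two results concern the $d$-ary tree. Call $\mu$ \emph{locked} if there are $\eps>0$ and $r\in\QQ$ such that $v(\nu)=r$ for every law $\nu$ on $[0,1]$ with $\|\nu-\mu\|<\eps$.

\begin{theorem}\label{thm:2}
Fix $d\ge2$ and $m=0$. In the space of laws on $\QQ\cap[0,1]$ with the total variation distance, the locked laws form a dense open set.
\end{theorem}

By contrast, a law with a density is never locked. Indeed, the laws of $(1-\eps)G_z$ and $(1-\eps)G_z+\eps$ are then close to it, and their limit values differ by $\eps$.

\begin{theorem}\label{thm:3}
There is $d_0$ such that, for every $d\ge d_0$, the function $v_{d,0}$ has a step at every rational height in $[0,1]$ with denominator at most $d/(3\log^2d)$, and at the heights $\frac1{2k}$ and $1-\frac1{2k}$ for all integers $k\ge1$.
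\end{theorem}

\paragraph{Outline of the proofs.}
We first show that a step at a rational height is missing exactly when there is a continuous curve of lattice waves with the corresponding speed. This is an analytic condition: in an analytic family of games, it holds either for all parameters or only for isolated ones. It therefore suffices to find the step at one parameter, which may depend on the height and may be far from the game of interest. For Theorem~\ref{thm:1}, we let $m$ tend to infinity, where one round of the recursion contracts too strongly for such a curve to exist. For Theorem~\ref{thm:2}, we add a large atom to the payoff law. The infinite family of steps in Theorem~\ref{thm:3} comes from explicit barriers.

\paragraph{Perspectives.}
Our argument does not identify the exceptional values of $m$. In particular, we do not prove that $v_{d,0}$ has a step at every rational height. We expect this to hold for all $d\ge3$. It would also be interesting to know whether percolation games on high-dimensional lattices have such staircases.

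\paragraph{Plan of the paper.}
Section~\ref{sec:classical} recalls three standard facts. Theorems~\ref{thm:1}, \ref{thm:2} and~\ref{thm:3} are proved in Sections~\ref{sec:1}, \ref{sec:2} and~\ref{sec:3}, and Proposition~\ref{prop:waves} in Section~\ref{sec:waves}.

\section{Classical results}\label{sec:classical}

For a countable set $\Lambda$, let $c_0(\Lambda)$ be the Banach space of real functions on $\Lambda$ that vanish at infinity. We need the Perron--Frobenius theorem for compact operators, together with the stability of simple eigenvalues.

\begin{lemma}[{see \cite[Section~V.5]{Sch} and \cite[Section~IV.3]{Kato}}]\label{lem:PF}
Let $L$ be a compact operator on $c_0(\Lambda)$ with a non-negative irreducible matrix. Its spectral radius $\lambda$ is positive and is an algebraically simple eigenvalue. It has a right eigenvector $e\in c_0(\Lambda)$ and a left eigenvector $e^*\in\ell^1(\Lambda)$ with strictly positive entries. If operators $L'$ of the same kind tend to $L$ in norm, then their spectral radii tend to $\lambda$ and are eventually their only eigenvalues in a fixed neighbourhood of $\lambda$.
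\end{lemma}

\begin{lemma}[{Analytic implicit function theorem, see \cite[Section~15]{Dei}}]\label{lem:IFT}
Let $\Psi(a,b)$ be a real-analytic map between open subsets of Banach spaces. If $\Psi(a_0,b_0)=0$ and $\partial_b\Psi(a_0,b_0)$ is an isomorphism, then near $(a_0,b_0)$ the zero set of $\Psi$ is the graph of a real-analytic function of $a$.
\end{lemma}

\begin{lemma}[Fekete]\label{lem:Fekete}
If $|a_{n+k}-a_n-a_k|\le C$ for all $n,k\ge1$, then there is $\rho\in\RR$ such that $|a_n-n\rho|\le C$ for all $n\ge1$.
\end{lemma}

\section{The staircase on random trees: proof of Theorem~\ref{thm:1}}\label{sec:1}

\subsection{Barriers and irrational heights}

We start with a way to bound the limit value.

\begin{lemma}\label{lem:barrier}
Let $k\ge1$ and $j\in\RR$. Let $X$ be either $\RR$ or a coset of a discrete subgroup of $\RR$ containing $j$ and the support of $\mu$. Let $H\colon X\to[0,1]$ be Borel.
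\begin{enumerate}[(a)]
\item If $H=1$ near $+\infty$, $H\not\equiv1$ and $T^kH(\cdot+j)\le H$ on $X$, then $2v(\mu)\ge j/k$.
\item If $H=0$ near $-\infty$, $H\not\equiv0$ and $T^kH(\cdot+j)\ge H$ on $X$, then $2v(\mu)\le j/k$.
\end{enumerate}
In particular, if $\mu\{r\}\ge1-\eta_0/(4D^2)$, then $v(\mu)=r$.
\end{lemma}

\begin{proof}
In (a), choose $x_0,x_1\in X$ with $F_0(\cdot-x_0)\le H$ and $H(x_1)<1$. Then $F_{kn}(x_1-x_0+nj)\le H(x_1)$ for all $n$. If $2v(\mu)<j/k$, the left-hand side would tend to $1$. Part (b) is symmetric.

For the last claim, let $H$ equal $\eta_0$ on $(-\infty,0)$ and $1$ elsewhere. By~\eqref{eq:contr} applied to constants, $T_{\delta_r}H(x+2r)=g(\bar g(\eta_0))\le\eta_0/2$ for $x<0$. Hence $T_\mu H(\cdot+2r)\le H$ by~\eqref{eq:lip}, and $v(\mu)\ge r$. The function $(1-\eta_0)\one_{[0,\infty)}$ gives the reverse inequality.
\end{proof}

Write $\mu\prec\nu$ if $\inf_{x\in[0,1)}\bigl(\mu[0,x]-\nu[0,x]\bigr)>0$. Such a strict improvement of the law absorbs small errors in a profile.

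\begin{lemma}\label{lem:compare}
Let $\mu,\nu$ be two-sided and $\gamma>0$. There is $\eps\in(0,1)$ such that every $\gamma$-steep profile $F$ satisfies
\begin{align*}
T_\nu\bigl((F+\eps)\wedge1\bigr)&\le T_\mu F+\eps/2\qquad\text{if }\mu\prec\nu,\\
T_\nu\bigl((F-\eps)\vee0\bigr)&\ge T_\mu F-\eps/2\qquad\text{if }\nu\prec\mu.
\end{align*}
\end{lemma}

\begin{proof}
The two cases are symmetric, so let $\mu\prec\nu$. For some $\beta>0$, the law $\nu$ dominates the law $\mu+\beta(\delta_1-\delta_0)$. Thus every non-decreasing $H$ satisfies
\begin{equation}\label{eq:gain}
\mu*H(x)-\nu*H(x)\ge\beta\bigl(H(x)-H(x-1)\bigr).
\end{equation}
In particular $T_\nu F\le T_\mu F$. If $F(x)\le\eta_0$ or $F(x-2)\ge1-\eta_0$, the claim at $x$ follows from~\eqref{eq:contr} for any $\eps\le\eta_0$.

Otherwise, steepness gives $F(x')-F(x'-1)\ge\gamma\eta_0/4$ for some $x'\in\{x-1,x\}$. Apply~\eqref{eq:gain} at $x'$. Since $g$ and $\bar g$ are continuous and strictly increasing, and the laws are two-sided, we get $T_\mu F(x)-T_\nu F(x)\ge c$ for some $c>0$ independent of $F$ and $x$. By~\eqref{eq:lip}, it suffices to take $\eps\le c/D^2$.
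\end{proof}

The next lemma is the analogue of the strict monotonicity of rotation numbers at irrational values~\cite{Her}.

\begin{lemma}\label{lem:irr}
Let $\mu\prec\nu$ be two-sided laws with finite supports in $\QQ$. If $v(\mu)\notin\QQ$, then $v(\nu)>v(\mu)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\frac1N\ZZ$ contain both supports, and let $\rho=2v(\mu)$. By Proposition~\ref{prop:waves}, the law $\mu$ has a steep wave $F$ of speed $\rho$. Take $\eps$ from Lemma~\ref{lem:compare} and set $H=(F+\eps)\wedge1$. By induction, $T_\nu^kH\le F(\cdot-k\rho)+\eps/2$ for all $k\ge1$.

Choose a coset $X$ of $\Lambda$ that avoids the countably many discontinuities of $F$. Since $F$ has limits at $\pm\infty$, there is $c>0$ with $F(x+c)\le F(x)+\eps/2$ for all $x\in X$. Since $\rho$ is irrational, there are $k\ge1$ and $j\in\Lambda$ with $0<j-k\rho<c$. Then $T_\nu^kH(\cdot+j)\le H$ on $X$, and Lemma~\ref{lem:barrier} gives $2v(\nu)\ge j/k>\rho$.
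\end{proof}

\subsection{Rational heights in analytic families}

We work in a setting that also covers Theorem~\ref{thm:2}.

\begin{definition}\label{def:adm}
Fix $d\ge2$ and an interval $I$. An \emph{admissible family} consists of a real-analytic function $m\colon I\to[0,\infty)$ and laws $\mu_{s,p}$, for $(s,p)\in I\times(0,1)$, such that:
\begin{enumerate}[(1)]
\item all $\mu_{s,p}$ have the same finite support $\mathcal A\subset\QQ\cap[0,1]$, which contains $0$ and $1$, and their weights are real-analytic in $(s,p)$;
\item $\partial_p\,\mu_{s,p}[0,x]<0$ for all $x\in[0,1)$;
\item $\mu_{s,p}\to\delta_0$ as $p\to0$ and $\mu_{s,p}\to\delta_1$ as $p\to1$, locally uniformly in $s$.
\end{enumerate}
At an endpoint belonging to $I$, analyticity means that there is an analytic extension to a neighbourhood. We write $v(s,p)$ for the limit value with Poisson mean $m(s)$ and law $\mu_{s,p}$.
\end{definition}

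The goal of this subsection is the following alternative.

\begin{proposition}\label{prop:alt}
Fix an admissible family and a rational $r\in(0,1)$. Let $E$ be the set of $s\in I$ such that $v(s,\cdot)$ has no step at height $r$. Then either $E=I$, or $E$ has no accumulation point in $I$.
\end{proposition}

Set $\rho=2r$, and let $\Lambda=\frac1N\ZZ$ be the group generated by $\rho$ and $\mathcal A$. Let $\mathcal X$ be the set of real functions on $\Lambda$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is a translate of $c_0(\Lambda)$. Define $S=S_{s,p}$ by $SF(x)\defas TF(x+\rho)$. This is a fixed analytic function of $s$, $p$ and the values $F(x+y)$, where $y$ ranges over
\[
Y\defas\{\rho-a-a':a,a'\in\mathcal A\}.
\]
Hence $(s,p,F)\mapsto S_{s,p}F$ is an analytic map into $\mathcal X$. The set $Y$ generates $\Lambda$ as a group and has elements of both signs, so it also generates $\Lambda$ as a semigroup.

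A \emph{front} at $(s,p)$ is a non-decreasing fixed point of $S_{s,p}$ in $\mathcal X$. Waves of speed $\rho$ restrict to fronts, and fronts extend to piecewise constant waves. By Proposition~\ref{prop:waves}, a front exists at $(s,p)$ if and only if $v(s,p)=r$. Fronts have two further properties.

\emph{Compactness.} Suppose that $F^k$ are fronts at $(s_k,p_k)$ with bounded medians, and $s_k\to s\in I$. Then a subsequence of $(p_k,F^k)$ converges in $(0,1)\times\mathcal X$, and the limit is a front. Indeed, $p_k$ stays away from $0$ and $1$ by Definition~\ref{def:adm}(3) and Lemma~\ref{lem:barrier}, and~\eqref{eq:tails} holds uniformly. By~\eqref{eq:tails}, the medians are bounded whenever $F^k(0)$ stays away from $0$ and $1$.

\emph{Positivity.} If a front $F$ has a positive increment at $x+y$ for some $y\in Y$, then $SF=F$ has one at $x$. So $F$ is strictly increasing and $0<F<1$. The derivative $L$ of $S$ at $F$ therefore has $L(x,x+y)>0$ for $y\in Y$, and its other entries vanish. The entries tend to $0$ as $|x|\to\infty$ because $g'(0)=0$. Thus $L$ is compact and Lemma~\ref{lem:PF} applies. We denote its spectral radius by $\lambda(F)$. Also, Definition~\ref{def:adm}(2) and summation by parts give $\partial_pS_{s,p}F<0$ everywhere.

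\begin{definition}
A front $F$ at $(s,p)$ is \emph{neutral} if $\lambda(F)=1$ and $F$ is not isolated among the fronts at $(s,p)$.
\end{definition}

\begin{lemma}\label{lem:chart}
Let $F$ be a front at $(s,p)$ with $\lambda(F)=1$. There are open intervals $U\ni s$ and $J\ni F(0)$, and analytic maps $P\colon U\times J\to(0,1)$ and $\mathcal F\colon U\times J\to\mathcal X$ with $\mathcal F(s',t)(0)=t$, with the following properties.
\begin{enumerate}[(a)]
\item In some neighbourhood of $(s,p,F)$, the triples $(s',p',F')$ for which $F'$ is a front at $(s',p')$ are exactly the triples $(s',P(s',t),\mathcal F(s',t))$ with $s'\in U\cap I$ and $t\in J$.
\item For $s'\in U\cap I$, all the fronts $\mathcal F(s',t)$ are neutral if $P(s',\cdot)$ is constant, and none is neutral otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We solve $S_{s',p'}F'=F'$ and $F'(0)=t$ for $(F',p')$. The relevant derivative is
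\[
(u,\dot p)\longmapsto\bigl(Lu-u+\dot p\,\partial_pSF,\ u(0)\bigr).
\]
If $(u,\dot p)$ is in its kernel, applying $e^*$ gives $\dot p=0$. Then $u$ is a multiple of $e$, and $u(0)=0$ gives $u=0$. The derivative is a compact perturbation of an isomorphism, so it is an isomorphism. Lemma~\ref{lem:IFT} provides $P$ and $\mathcal F$.

For (a), we must check that a fixed point $F'$ close to $F$ is a front. On any prescribed finite set $K$, it is increasing with values in $(0,1)$. Take $K$ so large that, near $(s,p,F)$, each coordinate of $S$ outside $K$ is $\frac12$-Lipschitz. Let $F''=(F'\vee0)\wedge1$ and $\delta=\|F'-F''\|$. Since $SF''$ takes values in $[0,1]$, every value of $F'=SF'$ lies within $\delta/2$ of $[0,1]$. Thus $\delta=0$. Next, let $\delta'=\sup_x\bigl(F'(x)-F'(x+1/N)\bigr)^+$. Applying~\eqref{eq:contr} outside $K$ gives $\delta'\le\delta'/2$, so $F'$ is non-decreasing.

For (b), suppose that $P(s',\cdot)$ is constant. Then the fronts are not isolated, and $\partial_t\mathcal F\neq0$ is an eigenvector of the derivative of $S$ with eigenvalue $1$. By Lemma~\ref{lem:PF}, this eigenvalue is the spectral radius, provided $U$ and $J$ are small. If $P(s',\cdot)$ is not constant, then its level sets are discrete, and the fronts are isolated by (a).
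\end{proof}

\begin{lemma}\label{lem:closed}
Suppose that neutral fronts $F^k$ at $(s_k,p_k)$ converge to a front $F$ at $(s,p)=\lim(s_k,p_k)$. Then $F$ is neutral. If $s_k\ne s$ for all $k$, then every $s'\in I$ close to $s$ has a neutral front for some $p'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:PF}, $\lambda(F)=1$. By Lemma~\ref{lem:chart}, $\partial_tP(s_k,\cdot)\equiv0$ for large $k$. Hence $\partial_tP(s,\cdot)\equiv0$ and $F$ is neutral. If $s_k\ne s$, then for each $t$ the zeros of the analytic function $\partial_tP(\cdot,t)$ accumulate at $s$. So $\partial_tP$ vanishes on $U\times J$, and Lemma~\ref{lem:chart}(b) applies.
\end{proof}

Neutral fronts are exactly the obstruction to a step.

\begin{lemma}\label{lem:crit}
For $s\in I$, the following are equivalent.
\begin{enumerate}[(a)]
\item The function $v(s,\cdot)$ has no step at height $r$.
\item For some $p$, there is a neutral front at $(s,p)$.
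\item For some $p$, there is a continuous curve $(F^t)_{t\in(0,1)}$ of fronts at $(s,p)$ with $F^t(0)=t$.
\end{enumerate}
In that case, the curve can be chosen to consist of neutral fronts. It tends pointwise to $0$ as $t\to0$ and to $1$ as $t\to1$.
\end{lemma}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} By continuity and Lemma~\ref{lem:barrier}, there is $p$ with $v(s,p)=r$. Let $F$ be a front at $(s,p)$ and $\lambda=\lambda(F)$. Suppose that $\lambda\ne1$, and choose $u\in\{e,-e\}$ with $Lu-u=-|\lambda-1|e$. Since $L\one\le1/2$ outside a finite set, for small $\eta>0$ we have
\[
L(u+\eta)\le(u+\eta)-\eta/2\quad\text{on }\Lambda.
\]
For small $\eps>0$, the function $H=(F+\eps(u+\eta))\wedge1$ is non-negative, equals $1$ near $+\infty$, and is not identically $1$. Taylor's formula and the positivity of $L$ give
\[
S_{s,p}H\le F+\eps(u+\eta)-\eps\eta/2+O(\eps^2).
\]
Hence $S_{s,p'}H\le H$ for all $p'$ close to $p$, and $v(s,p')\ge r$ by Lemma~\ref{lem:barrier}. By monotonicity, there is a step to the left of $p$, contrary to (a). Therefore $\lambda=1$. In Lemma~\ref{lem:chart}, we have $v(s,P(s,t))=r$ for all $t$, so (a) forces $P(s,\cdot)$ to be constant. Thus $F$ is neutral.

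\emph{(b)$\Rightarrow$(c).} By Lemma~\ref{lem:chart}, each neutral front lies on a locally unique curve of neutral fronts at $(s,p)$, parametrized by the value at $0$. Extend one such curve to a maximal open interval. Suppose that an endpoint of this interval lies in $(0,1)$. By compactness and Lemma~\ref{lem:closed}, the curve has a neutral limit point there. The local curve through that point meets our curve, so it extends it by local uniqueness. This contradicts maximality.

Now consider any curve as in (c). If its medians stayed bounded along a sequence $t\to0$, compactness would give a front vanishing at $0$, which is impossible. So the medians tend to $+\infty$, and $F^t\to0$ pointwise by~\eqref{eq:tails}. The case $t\to1$ is symmetric.

\emph{(c)$\Rightarrow$(a).} Let $p'>p$, take $\eps$ from Lemma~\ref{lem:compare}, and set $H^t=(F^t+\eps)\wedge1$. Then $S_{s,p'}H^t\le F^t+\eps/2$. In particular, $S_{s,p'}H^t\le H^{t'}$ whenever $\|F^t-F^{t'}\|\le\eps/2$. Choose $t_0$ so small that $F^{t_0}\le F^{1/2}(\cdot-1)+\eps/2$. Moving from $1/2$ to $t_0$ in finitely many small increments, we obtain $k$ with
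\[
S_{s,p'}^kH^{1/2}\le H^{1/2}(\cdot-1).
\]
By Lemma~\ref{lem:barrier}, $2v(s,p')\ge\rho+1/k$. Symmetrically, $v(s,p')<r$ for $p'<p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
Let $s_k\in E$ converge to $s\in I$, with $s_k\ne s$. Lemma~\ref{lem:crit} gives neutral fronts at some $(s_k,p_k)$. After translation, their medians are bounded, so a subsequence converges. By Lemmas~\ref{lem:closed} and~\ref{lem:crit}, $E$ contains a neighbourhood of $s$ in $I$. The set of accumulation points of $E$ is therefore contained in $E$, and is both open and closed in $I$.
\end{proof}

\begin{remark}\label{rem:binary}
For $d=2$, $m=0$ and Bernoulli$(1/2)$ payoffs, the relations $F(0)=t$ and $F(x)=2\sqrt{F(x-1)}-F(x-1)$ define a front with $\rho=1$ for each $t\in(0,1)$. These are the fixed points of~\cite[Theorem~1.4]{ARS}. By Lemma~\ref{lem:crit}, $v_{2,0}$ has no step at height $1/2$.
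\end{remark}

\subsection{Large degrees}

It remains to exclude the case $E=I$.

\begin{lemma}\label{lem:large}
There is $D_0$ such that, whenever $D=d+m\ge D_0$, the function $v_{d,m}$ has a step at every rational height $r\in[0,1]$ with denominator $b\le D/(3\log^2D)$.
\end{lemma}

\begin{proof}
Throughout, $D$ is large. Write $q=1-p$, $\ell=\log D$ and $p_1=2\log(2D)/D$. For $y\in[0,1]$, we have
\[
1-Dy\le g(1-y)\le e^{-Dy}\qquad\text{and}\qquad g'(1-y)\le De^{-(D-1)y}.
\]
Also, $g(1-y)\ge e^{-2Dy}$ for $y\le1/2$.

The heights $0$ and $1$ are covered by Lemma~\ref{lem:barrier}. Next, let $H$ equal $1/(2D)$ on $(-\infty,0)$ and $1$ elsewhere. Then $\bar g(\mu*H)\le1/2$ on $(-\infty,0)$. So, for $x<1$ and $p\ge p_1$, we have $TH(x)\le g(1-p/2)\le1/(2D)$. Thus $v_{d,m}(p)\ge1/2$ for $p\ge p_1$, and by symmetry $v_{d,m}=1/2$ on $[p_1,1-p_1]$.

By symmetry again, it remains to treat $0<r<1/2$. Suppose that there is no step at height $r$. Lemma~\ref{lem:crit} gives a curve of neutral fronts at some $p<p_1$. For a front $F$ on this curve, set
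\[
A=\mu*F,\qquad\psi=g(1-A),\qquad Q=\mu*\psi,\qquad\text{so that}\quad F(x)=g\bigl(1-Q(x+\rho)\bigr).
\]
Note that $F/2\le A\le F$, that $\psi\le Q$, and that $\psi$ decreases to $0$. Along the curve, $\psi(-1)$ passes continuously from $1$ to $0$. We choose $F$ with $\psi(-1)=1/\ell$.

We claim that $\psi(0)<1/D$. Suppose that some $x\in\Lambda$ satisfies
\begin{equation}\label{eq:bad}
\psi(x-1)\le1/\ell\qquad\text{and}\qquad\psi(x)\ge1/D.
\end{equation}
The first inequality gives $F(x-1)\ge A(x-1)\ge1/(2D)$, and hence
\[
\psi(x+\rho-1)\le Q(x+\rho-1)\le\log(2D)/D\le1/\ell.
\]
The second gives $F(x)\le2A(x)\le2\ell/D<D^{-1/2}$, and hence $Q(x+\rho)\ge\ell/(4D)$. Therefore
\[
\psi(x+\rho)\ge Q(x+\rho)-p\,\psi(x+\rho-1)\ge\frac{\ell}{4D}-\frac{2\log^2(2D)}{D^2}\ge\frac1D.
\]
So $x+\rho$ also satisfies~\eqref{eq:bad}. Iterating contradicts $\psi\to0$, and the claim follows.

It follows that $Q(0)\le1/D+p_1/\ell\le4/D$, so $F(-\rho)\ge e^{-8}$. Consequently, for integers $x$,
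\begin{equation}\label{eq:flat}
Q(x)\ge1/\ell\quad\text{if }x\le-1,\qquad\qquad A(x-\rho)\ge e^{-8}/2\ge1/\ell\quad\text{if }x\ge0.
\end{equation}

Since $F$ is neutral, there is a bounded $e>0$ with $Le=e$. Put $u=g'(1-A)\,(\mu*e)$. The equation $Le=e$ reads $e(x-\rho)=g'(1-Q(x))\,\mu*u(x)$, so
\[
u(x-\rho)=g'\bigl(1-A(x-\rho)\bigr)\cdot\mu*\bigl[g'(1-Q)\,(\mu*u)\bigr](x).
\]
Let $n(y)=\sup_{x\in y+\ZZ}u(x)\in(0,\infty)$. Then $n(y-\rho)\le D^2n(y)$ for all $y\in\Lambda$. For $y=0$, one of the two factors $g'$ is always small by~\eqref{eq:flat}, so $n(-\rho)\le D^2e^{-(D-1)/\ell}\,n(0)$. Since $b\rho\in\ZZ$, we obtain
\[
n(0)=n(-b\rho)\le D^{2b}e^{-(D-1)/\ell}\,n(0).
\]
Thus $b\ge(D-1)/(2\ell^2)$, contrary to the assumption on $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By Lemma~\ref{lem:barrier}, $v_{d,m}$ equals $0$ near $0$ and $1$ near $1$. It is continuous on $(0,1)$ by Proposition~\ref{prop:waves}, and Lemma~\ref{lem:irr} completes the proof of (i).

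For (ii), fix a rational $r\in(0,1)$. Consider the admissible family with $I=[0,\infty)$, $m(s)=s$ and $\mu_{s,p}=\mathrm{Bernoulli}(p)$. By Lemma~\ref{lem:large}, the set $E$ is bounded. By Proposition~\ref{prop:alt}, it has no accumulation point in $[0,\infty)$, so it is finite.

Finally, let $m$ avoid all these countably many finite sets. On any open interval, $v_{d,m}$ is either constant or passes through a rational height, in which case the interval contains a step. Hence $v_{d,m}$ is locally constant on a dense open set.
\end{proof}

\section{Rational payoffs: proof of Theorem~\ref{thm:2}}\label{sec:2}

We now keep the tree fixed and deform the law.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Being locked is an open condition. Two-sided laws with finite support are dense among the laws on $\QQ\cap[0,1]$. So it suffices to find a locked law with rational support within a given distance $\eps$ of such a law $\mu$.

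For a rational $r\in(0,1)$ to be chosen, $s\ge0$ and $p\in(0,1)$, let $\mu_{s,p}$ be the probability measure proportional to
\[
\frac{1-p}{p}\,\mu\{0\}\,\delta_0+\mu|_{(0,1)}+s\,\delta_r+\frac{p}{1-p}\,\mu\{1\}\,\delta_1.
\]
For $x\in[0,1)$, the mass that this measure gives to $[0,x]$ has negative derivative in $p$, and the mass it gives to $(x,1]$ has positive derivative. Hence the family is admissible on $I=(0,\infty)$, with $m\equiv0$. The laws $\mu_{0,p}$ do not depend on $r$, and $\mu_{0,1/2}=\mu$. Fix $p_-<1/2<p_+$ such that $\|\mu_{0,p}-\mu\|<\eps/2$ on $[p_-,p_+]$.

We claim that, for some $r$ and arbitrarily small $s\ge0$, the function $p\mapsto v(\mu_{s,p})$ equals a rational constant on an interval $[p',p'']\subset[p_-,p_+]$ of positive length. If $v(\mu_{0,p_-})=v(\mu_{0,p_+})$, this holds with $s=0$ by Lemma~\ref{lem:irr}. Otherwise, choose $r$ strictly between these two values. For large $s$, Lemma~\ref{lem:barrier} gives $v(\mu_{s,p})=r$ for all $p\in[1/3,2/3]$. Thus $E\ne I$, and by Proposition~\ref{prop:alt} there is a step at height $r$ for arbitrarily small $s>0$. By continuity, $v(\mu_{s,p_-})<r<v(\mu_{s,p_+})$ for small $s$, so this step lies in $[p_-,p_+]$. This proves the claim.

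Take $p\in(p',p'')$, with $s$ small enough that $\|\mu_{s,p}-\mu\|<\eps$. Since $\mu_{s,p'}\prec\mu_{s,p}\prec\mu_{s,p''}$, every law on $[0,1]$ close enough to $\mu_{s,p}$ lies between $\mu_{s,p'}$ and $\mu_{s,p''}$ in the stochastic order. It therefore has the same limit value, and $\mu_{s,p}$ is locked.
\end{proof}

\section{Bernoulli payoffs on regular trees: proof of Theorem~\ref{thm:3}}\label{sec:3}

For large $d$, a single coordinate of the recursion governs the motion of the front. We tune $p$ so that the front advances by one unit every $k$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By Lemma~\ref{lem:large} and symmetry, only the heights $1/(2k)$ with $k\ge2$ remain. Write $k=j+1$ and $q=1-p$. All estimates below hold for $d$ larger than a constant independent of $k$.

Let Player~2 move first, and let $W_n$ be the value of the total payoff over $2n$ stages. On $\ZZ$, the function $x\mapsto\PP(W_n>x)$ equals $R^n\one_{\{x<0\}}$, where
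\[
R\psi\defas\bigl(1-\mu*(1-\mu*\psi)^d\bigr)^d.
\]
The map $R$ preserves order and monotonicity, and is $d^2$-Lipschitz. Set
\[
\eps=de^{-\sqrt d},\qquad\psi^-=(1-\eps)\one_{\{x<0\}},\qquad\psi^+=\one_{\{x<0\}}+\eps\one_{\{x\ge0\}},\qquad\psi_i^\pm=R^i\psi^\pm.
\]
We show that, for a non-empty open set of $p$,
\begin{equation}\label{eq:goal}
\psi_k^+\le\psi^+(\cdot-1)\qquad\text{and}\qquad\psi_k^-\ge\psi^-(\cdot-1).
\end{equation}
Iterating~\eqref{eq:goal} gives $\PP(W_{kn}=n)\ge1-2\eps$ for all $n$, so that $v_{d,0}(p)=1/(2k)$.

\emph{Choice of $p$.} If $\psi=1$ on the negative integers and $\psi(0)=z$, then $R\psi(0)$ equals
\[
f(z)\defas(1-y)^d,\qquad\text{where }y=y_0(1-z)^d\text{ and }y_0=q^{d+1}.
\]
The sequence $z_i=f^i(0)$ is non-decreasing. We have $z_j=0$ for $p=0$, and $z_j\ge z_1\ge1/2$ for $p=p_1=2\log(2d)/d$. So the set of $p\in(0,p_1)$ with $d^{-1/3}<z_j<d^{-1/4}$ is open and non-empty. Fix such a $p$.

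If $y_0\ge4\log d/d$, then $f(1/d)\le e^{-dy_0/4}\le1/d$, which forces $z_j\le1/d$. Hence $y_0<4\log d/d$, and $z_1\ge e^{-2dy_0}\ge d^{-8}$.

We have $f'(z)=d^2(1-y)^{d-1}y/(1-z)\le d^2$. Differentiating $\log f'$ shows that $f$ is convex where $y\ge1/(d+1)$. This includes the interval where $f\le1/3$, and so includes $[0,z_{j-1}]$. Therefore $f^{j-1}$ is convex on $[0,z_1]$, and
\begin{equation}\label{eq:convex}
f^j(\eps)\le z_j+\frac{d^2\eps}{z_1},\qquad\prod_{i=0}^{j-1}f'(z_i)\le\frac{d^2}{z_1},\qquad f'(z_i)\ge f'(0)\ge z_1\quad(0\le i<j).
\end{equation}

\emph{Upper barrier.} For $i\le j$, we have $\psi_i^+(0)=f^i(\eps)\le f^j(\eps)\le2d^{-1/4}$. If also $\psi_i^+(1)\le\eps$, then $\mu*\psi_i^+(1)\le\eps+2p_1d^{-1/4}\le1/(2d)$, and so $\psi_{i+1}^+(1)\le(1-q/2)^d\le\eps$. By induction, $\psi_k^+(1)\le\eps$. This is the first inequality in~\eqref{eq:goal}.

\emph{Lower barrier.} On the negative integers, $\psi_i^-$ is a constant $1-\eps_i$, with $\eps_{i+1}\le d\eps_i^d$. Thus $\eps_i\le d^{-9i}\eps$. Let $\Delta_i=z_i-\psi_i^-(0)\ge0$. Then $\Delta_0=0$, and convexity gives $\Delta_{i+1}\le f'(z_i)\Delta_i+d^2\eps_i$ for $i<j$. By~\eqref{eq:convex},
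\[
\Delta_j\le\sum_{i=0}^{j-1}d^2\eps_i\prod_{l=i+1}^{j-1}f'(z_l)\le\sum_{i\ge0}d^4\eps_i\,z_1^{-i-2}\le2d^{20}\eps.
\]
Hence $\psi_j^-(x)\ge d^{-1/2}$ for all $x\le0$, and $\psi_k^-(0)\ge1-de^{-\sqrt d}=1-\eps$. This is the second inequality in~\eqref{eq:goal}.
\end{proof}

\section{Travelling waves: proof of Proposition~\ref{prop:waves}}\label{sec:waves}

Throughout this section, $\mu$ is two-sided. The first lemma shows that the players' choices steepen a profile faster than the payoffs can flatten it.

\begin{lemma}\label{lem:steep}
There is $\gamma_0>0$, depending only on $d$ and an upper bound on $m$, such that every $F_n$ and every wave with speed in $(0,2)$ is $\gamma_0$-steep.
\end{lemma}

\begin{proof}
For $y\in[0,1)$, we have $1-g(y)\le1-y^d+my(1-y)<(d+my)(1-y)$. Hence
\begin{equation}\label{eq:kappa}
\kappa(y)\defas\frac{g'(y)\,\omega(y)}{\omega(g(y))}=\frac{(d+my)(1-y)}{1-g(y)}
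\end{equation}
extends continuously to $[0,1]$, with $\kappa>1$ on $[0,1)$ and $\kappa(1)=1$. Choose $c\in(0,1)$ with $\kappa>1+c$ on the compact set $\{y:y+g(y)\le1\}$. Set $w_+(y)=(1+cy)\,\omega(y)$ and $w_-(y)=w_+(1-y)$. The continuous function $\kappa(y)(1+cy)/(1+c(1-g(y)))$ exceeds $1$ on all of $[0,1]$. So there is $\alpha>1$ with
\[
g'\,w_+\ge\alpha\,w_-\circ g\qquad\text{and, by reflection,}\qquad\bar g'\,w_-\ge\alpha\,w_+\circ\bar g.
\]
These constants, and the constants $C$ below, can be chosen uniformly for bounded $m$.

Say that $F$ is \emph{$(\gamma,w)$-steep} if the definition of steepness holds with $w$ in place of $\omega$. Let $F$ be $(\gamma,w_+)$-steep with $\gamma$ small. Fix $x$, and write $a=\mu*F(x)$, $b=\mu*F(x+2)$ and $y=F(x)$. For $\xi\in[0,1]$, we have $F(x-\xi)\le y\le F(x+2-\xi)$. Therefore $a\le y\le b$ and $b-a\ge\gamma w_+(y)$. So $[a,b]$ contains an interval of length $\gamma w_+(y)\le2\gamma y$ that contains $y$, and on it $g'\ge(1-C\gamma)g'(y)$. Thus
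\[
\Delta\defas g(b)-g(a)\ge(1-C\gamma)\,\alpha\gamma\,w_-(g(y)).
\]
For any $y'\in[g(a),g(b)]$, we have $w_-(y')\le w_-(g(y))+C\Delta$, and hence
\[
\Delta\ge\frac{(1-C\gamma)\,\alpha}{1+C\alpha\gamma}\,\gamma\,w_-(y').
\]
It follows that there is $\gamma_0\in(0,1)$ such that, for $\gamma\le\gamma_0$, the profile $g(\mu*F)$ is $(\sqrt\alpha\,\gamma,w_-)$-steep. The same holds for $\bar g$, with $w_+$ and $w_-$ exchanged. So $T$ maps $(\gamma,w_-)$-steep profiles to $(\min(\alpha\gamma,\gamma_0),w_-)$-steep ones. Since $F_0$ is $(\gamma_0,w_-)$-steep and $w_-\ge\omega$, the claim for $F_n$ follows.

Let $F$ be a wave of speed $\rho\in(0,2)$. As $T^nF$ is a translate of $F$, it suffices to show that $F$ is $\gamma$-steep for some $\gamma>0$. Write $\delta(x)=F(x+2)-F(x)$. By~\eqref{eq:contr}, for very negative $x$,
\[
F(x)=TF(x+\rho)\le g\bigl(\bar g(F(x+2))\bigr)\le F(x+2)/2,
\]
so $\delta(x)\ge F(x+2)/2$. Symmetrically, $\delta(x)\ge(1-F(x))/2$ for large $x$. Finally, $\delta$ is bounded away from $0$ on some interval of length $1$. If this holds on $[a,b]$ with $b-a\ge1$, then it holds on $[a-\rho,b+2-\rho]$, by the wave equation and the atoms at $0$ and $1$. So it holds on every compact set, and $F$ is steep.
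\end{proof}

The second lemma shows that small errors in the tails cost only a bounded translation. It is a discrete form of the squeezing argument of Fife and McLeod~\cite{FM}.

\begin{lemma}\label{lem:squeeze}
There is $\eta_1\in(0,1/8)$ such that, for every Borel $H\colon\RR\to[0,1]$ and $n\ge0$:
\begin{enumerate}[(a)]
\item if $H\le\eta_1$ on $(-\infty,2)$, then $T^nH\le F_{n+1}+2^{-n}\eta_1$;
\item if $H\ge1-\eta_1$ on $[0,\infty)$, then $T^nH\ge F_{n+1}-2^{-n}\eta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_1=g\bigl(\frac12\min(\mu\{0\},\mu\{1\})\bigr)$. Consider a profile $K$ of the form $g(\mu*K')$ or $\bar g(\mu*K')$, with $K'$ a profile. If $K'(x-1)\ge1/2$, then $K(x-1)\ge c_1$, and otherwise $K(x)\le1-c_1$. So $K(x)-K(x-1)\le1-c_1$ for all $x$. A random variable $Z$ with values in $[a,b]\subset[0,1]$ and mean $y$ satisfies
\[
\omega(y)-\EE[\omega(Z)]=\mathrm{Var}(Z)\le(b-y)(y-a)\le(b-a)\,\omega(y).
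\]
Hence $\mu*\omega(K)\ge c_1\,\omega(\mu*K)$.

Now let $F=F_i$ with $i\ge1$, and put $A=\mu*F$ and $B=\mu*\bar g(A)$. The derivative of $T$ at $F$ is the positive operator $L_Fu=g'(B)\cdot\mu*\bigl(\bar g'(A)\,(\mu*u)\bigr)$. Using the previous inequality and $\kappa\ge1$ twice each, we get $L_F\,\omega(F)\ge c\,\omega(TF)$ with $c=c_1^2$. Also, $g'\le D\sqrt g$ and Jensen's inequality give
\[
L_F\one\le D^2\sqrt{g(B)(1-B)}\le D^2\sqrt{\omega(TF)}.
\]
With $\eta=c^2/(2D^4)$, it follows that
\begin{equation}\label{eq:cone}
L_F\bigl(\omega(F)-\eta\bigr)\ge c\,\omega(TF)-D^2\eta\sqrt{\omega(TF)}\ge\frac c2\Bigl(\omega(TF)-\frac\eta2\Bigr).
\end{equation}

Suppose that $H\le F-\theta(\omega(F)-\eta)$ with $0<\theta\le1$. The minimum of the right-hand side and $1$ takes values in $[0,1]$ and lies within $\theta$ of $F$. By Taylor's formula and~\eqref{eq:cone},
\[
TH\le TF-\frac{c\theta}2\Bigl(\omega(TF)-\frac\eta2\Bigr)+C\theta^2\le TF-\frac{c\theta}2\bigl(\omega(TF)-\eta\bigr),
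\]
provided $\theta\le\theta_0$, where $\theta_0\in(0,1)$ does not depend on $i$. Set $\eta_1=\theta_0\eta$. Under the assumption of (a), we have $H\le F_1-\theta_0(\omega(F_1)-\eta)$, because the right-hand side is at least $\eta_1$ everywhere and at least $1$ on $[2,\infty)$. Induction gives $T^nH\le F_{n+1}+(c/2)^n\eta_1$. Part (b) follows in the same way from $H\ge F_1+\theta_0(\omega(F_1)-\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waves}]
Part (iii) is contained in Lemma~\ref{lem:steep}. Let $M_n$ be the median of $F_n$. By~\eqref{eq:tails}, there is a constant $x_0$ such that Lemma~\ref{lem:squeeze}(a) applies to $F_k(\cdot+M_k-x_0)$ and (b) applies to $F_k(\cdot+M_k+x_0)$, for every $k$. Evaluating the conclusions at $M_{n+1}-x_0$ and $M_{n+1}+x_0$ respectively gives
\[
|M_{n+k}-M_k-M_{n+1}|\le2x_0.
\]
One more stage increases the total value by an amount in $[0,1]$, so $0\le M_{n+1}-M_n\le2$. By Lemma~\ref{lem:Fekete}, $M_n=n\rho+O(1)$ for some $\rho$. By~\eqref{eq:tails} and the Borel--Cantelli lemma, $V_n\to v(\mu)\defas\rho/2$ a.s. If Player~2 starts, the total value over $2n+1$ stages has distribution function $\bar g(\mu*F_n)$, so the limit is the same.

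For (ii), let $H$ be any profile. Applying Lemma~\ref{lem:squeeze} to two translates of $H$, we find $x_1$ such that, for all $n$,
\begin{equation}\label{eq:sandwich}
F_{n+1}(\cdot-x_1)-2^{-n}\le T^nH\le F_{n+1}(\cdot+x_1)+2^{-n}.
\end{equation}
Hence a wave can only have speed $\rho$. To construct one, take $H(x)=\liminf_nF_n(x+n\rho)$, which is a profile by~\eqref{eq:tails}. Fatou's lemma gives $TH(\cdot+\rho)\le H$. So $T^nH(\cdot+n\rho)$ decreases to a limit $F$. By~\eqref{eq:sandwich}, $F$ is a profile, and by dominated convergence it is a wave.

It remains to prove continuity. Let $r<v(\mu)$, and let $H$ equal $\eta_1$ on $(-\infty,0)$ and $1$ elsewhere. By Lemma~\ref{lem:squeeze}(a), there is $k\ge1$ with $T_\mu^kH(2kr)<\eta_1$. By~\eqref{eq:lip}, the same holds for every two-sided $\nu$ close to $\mu$, and then $T_\nu^kH(\cdot+2kr)\le H$. Lemma~\ref{lem:barrier}(a), which uses only the convergence already proved, gives $v(\nu)\ge r$. The upper bound is symmetric.
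\end{proof}

\end{document}
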